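# How Much of a Train-Validation Split Does Meta-Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Saunshi, Gupta and Hu explain the value of the train-validation split in meta-learning through rank: splitting yields a low-rank representation, and low rank yields sample efficiency. We ask what happens when the split leaks, so that a fraction $p$ of the validation points are copies of training points. In their linear model, the two benefits disappear at opposite ends. For every $p>0$, all minimizers have full rank. Yet for every $p<1$, all minimizers reach error $O(k/\bar n)$ from $\bar n\le d$ samples of a new task, where $k$ is the dimension of the shared subspace and $d$ that of the input. This requires the number of training samples per task to be a large multiple of $k$ and not comparable to $d$, and it fails when that number equals $d$. The result follows from an explicit formula for the minimizers, uniform in $p$, which also gives the whole test learning curve up to constants. Finally, we show that their low-rank theorem for the ridgeless base-learner needs an upper bound on $d$, and we find the sharp one.

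## 1 Introduction

A meta-learner uses many small training tasks to prepare for a new task with few labels. Most methods divide each training task in two. An inner loop adapts to one part, and an outer loop scores the result on the other. One can also adapt and score on the same points. We call these the tr-val and tr-tr objectives.

Saunshi, Gupta and Hu (2021), henceforth SGH, compare the two for linear representations when all tasks lie in a $k$-dimensional subspace of $\mathbb R^d$. They show that the tr-tr objective is nearly minimized by a large multiple of the identity, which needs $\Omega(d)$ samples on a new task. They argue that the tr-val objective forces rank $k$, so that $O(k)$ samples suffice.

These objectives are the two ends of a line. Intermediate cases arise when both sets are drawn independently from a small pool, when the data contain duplicates, or when the outer loss uses all of a task's points. Where along this line does the good behavior stop? The answer also tests whether low rank is the reason for it.

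- **Big picture:** Any leakage destroys low rank, while any positive held-out fraction preserves few-shot efficiency. In the regime we study, with unlimited tasks, it suffices to withhold one point per task from the inner loop and then score on all points.

- **Theory:** We determine every minimizer to arbitrary relative accuracy, uniformly in the leak fraction. Leakage adds an isotropic floor to the spectrum and also amplifies the signal directions. We derive matching upper and lower bounds on the test error. We also show that the conclusion fails when the number of training samples equals the dimension.

- **A correction:** For the ridgeless base-learner with $n$ samples and noise variance $\sigma^2$, even a clean split need not give low rank. The optimal rank jumps from $k$ to almost $d$ at $d=n^3/(\sigma^2k^2)$. Theorem 5.4 of SGH is false above this threshold.

Section 2 reviews related work, and Sections 3 and 4 define the problem. Section 5 states the results and sketches the arguments. Complete proofs are in the Appendix.

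## 2 Related Work

**Data splitting:** Bai et al. (2021) compare the two pure objectives for centroid meta-learning. Nichol et al. (2018) observe experimentally that first-order MAML degrades when its last minibatch overlaps earlier ones, and does so more gradually under partial overlap. We know of no analysis of the representation learned under partial overlap.

**Linear representation learning:** Yüksel et al. (2024) prove that first-order ANIL with a clean split removes the directions orthogonal to the tasks. Saunshi et al. (2020) obtain guarantees without a split from the training trajectory, for $k=1$ and infinitely many samples per task. Boursier et al. (2022) use a trace norm penalty.

**Weighted regression and interpolation:** The best ridge penalty is the inverse prior covariance; see Wu and Xu (2020). Sun et al. (2021) and Li et al. (2024) optimize the representation for a ridgeless learner through asymptotic risk formulas, and Sun et al. find that overparameterized representations can beat subspace projections. Irrelevant features can imitate a ridge penalty (Kobak et al., 2020), and interpolating noise costs about $\sigma^2n/d$ (Muthukumar et al., 2020). Oravkin and Rebeschini (2021), Cheng et al. (2022) and Cheng and Barber (2026) study prediction under constraints on training error, over estimators that need not come from a fixed representation.

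## 3 Meta-Learning Preliminaries

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm and $\preceq$ is the semidefinite order. The noise level $\sigma>0$ is fixed. Constants hidden by $\lesssim$ and $\asymp$ depend only on $\sigma$.

**Leaky splits:** A base-learner receives a representation $A$ and $n$ points from a task. Let $\mathcal L^{\text{tr-tr}}(A)$ be its expected loss on those points and $\mathcal L^{\text{tr-val}}(A)$ its expected loss on fresh ones. As in SGH, the number of training tasks is infinite. If each validation point is a copy of a training point with probability $p$, the outer objective is
$$\mathcal L^p=(1-p)\,\mathcal L^{\text{tr-val}}+p\,\mathcal L^{\text{tr-tr}}.$$
Adapting on $n$ out of $n+1$ points and scoring on all of them gives $p=n/(n+1)$.

## 4 Meta-Learning of Linear Representations

**Tasks:** A task is a vector $v\sim\mathcal N(0,\Sigma)$, with $\operatorname{tr}\Sigma=1$. Its data are a matrix $X\in\mathbb R^{n\times d}$ of independent standard Gaussians and labels $Y=Xv+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I)$. In the *subspace instance*, $\Sigma=P_*/k$ for a rank-$k$ orthogonal projection $P_*$. This is the instance of SGH, normalized as in their proofs.

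**Base-learner:** Given $A\in\mathbb R^{d\times d}$, it returns $\hat v=Aw$, where $w$ minimizes $\frac1n\|XAw-Y\|^2+\lambda\|w\|^2$. For $\lambda=0$ it takes the minimum-norm minimizer.

**Meta-learner:** For $\lambda>0$ and $p<1$, put
$$M=\frac{AA^\top}{n\lambda},\qquad \eta=\frac{p}{n(1-p)}.$$
Then $\hat v=MX^\top(I+XMX^\top)^{-1}Y$ and $\mathcal L^p(A)=(1-p)(\sigma^2+J(M))$, where
$$J(M)=\mathbb E\|\hat v-v\|^2+\eta\,\mathbb E\|Y-X\hat v\|^2 .$$

**Meta-testing:** Following SGH, the test sample size $\bar n$ may differ from $n$, and the penalty is retuned. We write $\mathcal E(A;\bar n)$ for the infimum of $\mathbb E\|\hat v-v\|^2$ over test penalties $\bar\lambda>0$.

## 5 Theoretical Results

### 5.1 Results for Rank

When $p=0$ and $\lambda>0$, the choice $M=\Sigma/\sigma^2$ makes $\hat v$ the posterior mean. It is therefore optimal, and on the subspace instance it has rank $k$. Any leak changes this.

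**Theorem 5.1.** *Let $\lambda>0$ and $p\in(0,1)$. For all $n,d$ and $\Sigma$, every local minimizer of $\mathcal L^p$ has rank $d$. More precisely, if $Mu=0$ for a unit vector $u$, then the derivative of $\mathcal L^p$ along $M+t(M+uu^\top)$ at $t=0$ is at most $-2p\,\mathcal L^{\text{tr-tr}}(A)<0$.*

**Proof sketch.** To first order, a weak irrelevant feature acts like a larger ridge penalty. Scaling up the representation cancels its effect on fresh points. The new feature still absorbs part of the training residual, and leaked points reward this.

### 5.2 Results for Transfer

The main result identifies the full-rank minimizers.

**Theorem 5.2.** *For every $\epsilon\in(0,1)$ there is $c=c(\epsilon,\sigma)\in(0,\frac12)$ with the following property. Suppose that*

- *$\min\{n/d,\,d/n\}\le c$, and*
- *for some $k\le cn$, the eigenvalues of $\Sigma$ after the largest $k$ sum to at most $c$.*

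*Then for every $\lambda>0$ and every $p\in(0,1)$, the objective $\mathcal L^p$ attains its minimum. For every minimizer, $M$ commutes with $\Sigma$ and*
$$(1-\epsilon)M^\circ\preceq M\preceq(1+\epsilon)M^\circ,\qquad M^\circ=\eta I+\frac{1+\eta\max\{n,d\}}{\sigma^2}\,\Sigma .$$

**Implications.** Each irrelevant direction receives weight about $\lambda p/(1-p)$ in $AA^\top$. The signal weights grow with $p$ as well, so the direction of $M^\circ$ stays close to that of $\Sigma$:
$$M^\circ\ \propto\ \Sigma+\frac{\sigma^2}{\max\{n,d\}+n(1-p)/p}\,I .$$
Even as $p\to1$, the floor is at most $\sigma^2/d$. On the subspace instance, the effective rank $\operatorname{tr}M^\circ/\|M^\circ\|$ never exceeds $(1+\sigma^2)k$.

**Proof sketch.** The harder case is $n\ll d$. A comparison shows that a minimizer has small $J$. Small variance then forces all but a few of its eigenvalues to be spread out, so that together they act as a scalar ridge $\kappa$. Removing one feature at a time turns stationarity into $m_i\approx\hat\eta+\kappa\Sigma_{ii}/\sigma^2$, where the $m_i$ are the eigenvalues of $M$ and $\hat\eta$ does not depend on $i$. Stationarity under rescaling gives the exact identity $\hat\eta=\eta$. Summing over coordinates gives $\kappa\approx1+\eta d$. All errors are relative, which makes the result uniform in $p$.

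**Theorem 5.3.** *Consider the subspace instance with $k\le\min\{cn,d/2\}$ and $\min\{n/d,d/n\}\le c$, where $c=c(\frac12,\sigma)$. Let $\lambda>0$, $p\in(0,1)$ and $D=d+n/p$. Every minimizer $A$ of $\mathcal L^p$ satisfies, for all $\bar n\ge2k+20$,*
$$\mathcal E(A;\bar n)\ \asymp\ \frac k{\bar n}+\min\left\{\frac kD\sqrt{\frac d{\bar n}},\ \frac d{\bar n}\right\}.$$

**Implications.** For $\bar n\le D^2/d$ the error is $\Theta(k/\bar n)$, the same order as if the subspace were known. This range includes every $\bar n\le d$, whatever the value of $p<1$. In contrast, the bad tr-tr solution of SGH has error at least $1-\bar n/d$.

Leakage changes the rate only for larger test samples. The error decays like $\bar n^{-1/2}$ between $D^2/d$ and $dD^2/k^2$. After that it is of order $d/\bar n$, as without meta-learning.

Some separation between $n$ and $d$ is necessary.

**Proposition 5.4.** *Fix $n=d\ge2$, $\Sigma$ and $\lambda>0$, and let $p\to1$. If $J(M)\le J(\eta I)$, as holds for any minimizer, then $M/\eta\to I$. Consequently $\mathcal E(A;\bar n)\ge1-\bar n/d-o(1)$ for every $\bar n<d$.*

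Thus at $n=d$, heavy leakage selects exactly the bad representation of SGH.

### 5.3 Result for the Ridgeless Base-Learner

When $\lambda=0$, every representation of rank at least $n$ interpolates the training points. Such representations can be optimal even without leakage.

**Theorem 5.5.** *Consider the subspace instance with $\lambda=0$ and $p=0$, and let*
$$d_*=\frac{n^3}{\sigma^2k^2}.$$
*For every $\epsilon\in(0,1)$ there is $c'=c'(\epsilon,\sigma)>0$ such that the following hold whenever $k\le c'n$.*

1. *If $d\le(1-\epsilon)d_*$, the minimizers of $\mathcal L^{\text{tr-val}}$ are exactly the matrices whose column space is the task subspace.*
2. *If $d\ge(1+\epsilon)d_*$, every $A$ whose loss is within $\epsilon\sigma^2n/(2d)$ of the infimum has rank at least $(1-\epsilon)d$.*

**Proof sketch.** Least squares on the true subspace does not shrink its estimate, so it exceeds the Bayes risk by about $\sigma^4k^2/n^2$. Irrelevant features supply the missing shrinkage at a cost of about $\sigma^2n/d$. No interpolating representation of rank $\ell$ pays less than $\sigma^2(n-k)/\ell$. The two costs cross at $d_*$.

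### 5.4 Comparison to Prior Work and Discussions

**The low-rank theorem:** Theorem 5.4 of SGH asserts that all near-minimizers have rank $k$ when $\lambda=0$, with no condition on $d$. Part 2 above contradicts it, already for $k=1$. The error is in the high-rank case of their Theorem C.1, which treats a diagonal matrix as invariant under conjugation by permutations. That step holds only for multiples of the identity. Their formula for ranks below $n-1$ is correct, and part 1 recovers their description of the minimizers below the threshold. Shrinkage by irrelevant features is known (Kobak et al., 2020; Sun et al., 2021). The new parts are the sharp threshold and the rank bound for every near-minimizer.

**Transfer guarantees:** The guarantees discussed in Section 2 rely on a clean split, a penalty or a particular trajectory. Theorems 5.2 and 5.3 use none of these. They cover all minimizers over $\mathbb R^{d\times d}$, with no assumption on their eigenvectors or conditioning. This matters because the optimal condition number is unbounded as $p\to0$ or $d/k\to\infty$.

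## 6 Discussions and Future Work

In this model the split helps by separating the signal eigenvalues from the rest, and any held-out fraction is enough to create that separation. Exact low rank is much more fragile and is not needed for few-shot efficiency.

Our results concern population objectives with Gaussian inputs, and we report no experiments. As $p\to1$, the informative part of $\mathcal L^p$ has weight $1-p$, so the objective must be optimized more precisely. We do not bound the number of tasks or gradient steps this requires. The regime $n\asymp d$ also remains open beyond Proposition 5.4.

## References

- Bai, Chen, Zhou, Zhao, Lee, Kakade, Wang, Xiong (2021). How important is the train-validation split in meta-learning? arXiv:2010.05843.
- Bartlett, Long, Lugosi, Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- Boursier, Konobeev, Flammarion (2022). Trace norm regularization for multi-task learning with scarce data. arXiv:2202.06742.
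- Cheng, Barber (2026). Is memorization helpful or harmful? Prior information sets the threshold. arXiv:2602.09405.
- Cheng, Duchi, Kuditipudi (2022). Memorize to generalize: on the necessity of interpolation in high dimensional linear regression. *COLT*.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- El Karoui, Bean, Bickel, Lim, Yu (2013). On robust regression with high-dimensional predictors. *PNAS*.
- Halko, Martinsson, Tropp (2011). Finding structure with randomness. *SIAM Review*.
- Kobak, Lomond, Sanchez (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*.
- Li, Sen, Adlam (2024). Understanding optimal feature transfer via a fine-grained bias-variance analysis. arXiv:2404.12481.
- Muthukumar, Vodrahalli, Subramanian, Sahai (2020). Harmless interpolation of noisy data in regression. arXiv:1903.09139.
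- Nichol, Achiam, Schulman (2018). On first-order meta-learning algorithms. arXiv:1803.02999.
- Oravkin, Rebeschini (2021). On optimal interpolation in linear regression. arXiv:2110.11258.
- Saunshi, Gupta, Hu (2021). A representation learning perspective on the importance of train-validation splitting in meta-learning. arXiv:2106.15615.
- Saunshi, Zhang, Khodak, Arora (2020). A sample complexity separation between non-convex and convex meta-learning. arXiv:2002.11172.
- Sun, Narang, Gulluk, Oymak, Fazel (2021). Towards sample-efficient overparameterized meta-learning. arXiv:2201.06142.
- Wu, Xu (2020). On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*.
- Yüksel, Boursier, Flammarion (2024). First-order ANIL provably learns representations despite overparametrization. arXiv:2303.01335.

## A Appendix Overview

- Appendix B derives exact identities and proves Theorem 5.1.
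- Appendix C proves Theorem 5.2.
- Appendix D proves Theorem 5.3 and Proposition 5.4.
- Appendix E proves Theorem 5.5.

We borrow two techniques: leaving out one predictor (El Karoui et al., 2013), and dividing the spectrum into a head and a tail that acts as a ridge (Bartlett et al., 2020).

## B More on the Leaky Objective

### B.1 The gradient

Define
$$G=X^\top X,\qquad S=I+XMX^\top,\qquad K=MX^\top S^{-1},$$
$$B=I-KX=(I+MG)^{-1},\qquad Q=X^\top S^{-1}X=GB,\qquad C=B^\top(I+\eta G)B.$$
The error is $e=\hat v-v=K\xi-Bv$ and the residual is $r=Y-X\hat v=S^{-1}Y$. Hence
$$J=\mathbb E\operatorname{tr}(\Sigma C)+\sigma^2\,\mathbb E\big[\|K\|_F^2+\eta\|I-XK\|_F^2\big].\tag{1}$$
Since $S\succeq I$, derivatives in $M$ are locally bounded by polynomials in $X$, so we may differentiate under expectations. From $dK=B\,dM\,X^\top S^{-1}$, $dB=-B\,dM\,Q$ and $K=BMX^\top$,
$$\tfrac12dJ=\mathbb E\operatorname{tr}\big[dM\,\big(Q(\sigma^2M-\Sigma)C-\eta\sigma^2QB\big)\big].\tag{2}$$
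Because $(I+\eta G)^{-1}(M-\eta I)C=MC-\eta B$, this also equals
$$\mathbb E\operatorname{tr}\big[dM\,Q\big(\sigma^2(I+\eta G)^{-1}(M-\eta I)-\Sigma\big)C\big].\tag{3}$$

By rotation invariance of $X$, we work in a basis where $M=\operatorname{diag}(m_1,\dots,m_d)$. Put $s_i=\Sigma_{ii}$ and $\partial_i=\partial/\partial m_i$.

**Lemma B.1.** *On diagonal matrices, $J$ depends on $\Sigma$ only through $s$. If $M\succ0$ is diagonal and stationary, then $\Sigma$ is diagonal.*

*Proof.* Flipping signs of columns of $X$ preserves its law and conjugates $B,Q,C$ by the sign matrix. So $\mathbb EC$ is diagonal, which proves the first claim.

For $i\ne j$, let $\Delta$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. With $dM=\Delta$, the same symmetry reduces (2) to $-\Sigma_{ij}\mathbb E\operatorname{tr}(\Delta Q\Delta C)$. The trace is positive almost surely, since $C\succ0$ and $X\Delta\ne0$. ∎

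When only the $m_i$ vary, we therefore take the coordinates $v_i\sim\mathcal N(0,s_i)$ to be independent.

### B.2 Removing one feature

Let $F=\|e\|^2+\eta\|r\|^2$, so that $J=\mathbb EF$. Define
$$f=\tfrac12\nabla_\xi F=K^\top e+\eta S^{-1}r,\qquad N=\tfrac12\nabla_\xi^2F=K^\top K+\eta S^{-2}.$$
Along $dM=M$ we have $de=Kr$ and $dr=S^{-1}r-r$. This gives the scaling identity
$$\tfrac12\sum_jm_j\partial_jJ=\mathbb E\,r^\top f-\eta\,\mathbb E\|r\|^2.\tag{4}$$

Fix a coordinate $i$, with column $x$, weight $m=m_i$ and variance $s=s_i$. A subscript $0$ refers to the problem with this column deleted and labels $Y-xv_i$. That problem is independent of $(x,v_i)$. Set
$$q=x^\top S_0^{-1}x,\quad\beta=\frac1{1+mq},\quad\rho=x^\top r_0,\quad\psi=x^\top f_0,\quad\omega=1+x^\top N_0x.$$
Given $\hat v_i$, the other coordinates solve the reduced regression with labels $Y-x\hat v_i$. Also $\hat v_i=mx^\top r$. Therefore
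$$e_{-i}=e_0-e_iK_0x,\qquad r=r_0-e_iS_0^{-1}x,\qquad e_i=\beta(m\rho-v_i).\tag{5}$$
It follows that $F=F_0-2e_i\psi+e_i^2\omega$. Differentiating in $\xi$ gives
$$f=f_0-e_iN_0x+m\beta(e_i\omega-\psi)S_0^{-1}x.\tag{6}$$
We also have $\partial_ie_i=\beta^2(\rho+qv_i)$. Differentiating $F$ in $m$ and averaging over $v_i$ gives
$$\tfrac12\partial_iJ=\mathbb E\big[\beta^3\omega(m\rho^2-sq)\big]-\mathbb E\big[\beta^2\rho\psi\big].\tag{7}$$

**Proof of Theorem 5.1.** Take $u$ as the $i$-th basis vector. Then $m=0$, $\beta=1$ and $e_i=-v_i$. By (5) and (6),
$$\mathbb E\,r^\top f=\mathbb E[\rho\psi]+s\,\mathbb E\operatorname{tr}(S_0^{-1}N_0).$$
Adding (4) and (7), half the derivative of $J$ in the direction $M+uu^\top$ is
$$-\eta\,\mathbb E\|r\|^2-s\,\mathbb E\big[q\omega-\operatorname{tr}(S_0^{-1}N_0)\big].$$
The last expectation is nonnegative, because
$$\mathbb E_x[q\omega]=(\operatorname{tr}S_0^{-1})(1+\operatorname{tr}N_0)+2\operatorname{tr}(S_0^{-1}N_0).$$
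Multiplying by $2(1-p)$ gives the stated bound. Finally, write $A=(n\lambda M)^{1/2}O$ with $O$ orthogonal. Keeping $O$ fixed lifts the path in $M$ to a continuous path starting at $A$. ∎

### B.3 Elementary bounds

Split the coordinates into a head $H$ of size $h<n$ and a tail $T$. Define
$$W=I+X_TM_TX_T^\top,\qquad\kappa=1+\sum_{j\in T}m_j.$$
Let $z$ be the projection of $x$ orthogonal to the columns in $H\setminus\{i\}$. By Cauchy–Schwarz,
$$\frac{\|z\|^4}{z^\top W_0z}\le q\le\|x\|^2\|W_0^{-1}\|.\tag{8}$$
For $i\in H$, we have $\|z\|^2\sim\chi^2_{n-h+1}$. The ratio $z^\top Wz/\|z\|^2$ is independent of $z$ and has the law of $1+\sum_Tm_jg_j^2$, with $g_j$ standard normal. Thus
$$\mathbb E\,q^{-1}\le2\kappa/n,\qquad\mathbb E\,q^{-4}\lesssim(\kappa/n)^4\qquad(i\in H,\ n\ge2h+20).\tag{9}$$

Put $\theta_i=\mathbb E(KX)_{ii}=1-\mathbb E\beta$. Cauchy–Schwarz gives $\mathbb E\|K_{i\cdot}\|^2\ge\theta_i^2/n$. Together with $B_{ii}=\beta$ and (5), this yields
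$$s(1-\theta_i)^2+\frac{\sigma^2\theta_i^2}n\ \le\ \mathbb Ee_i^2=\mathbb E\big[\beta^2(m^2\rho^2+s)\big].\tag{10}$$
Jensen's inequality and $\mathbb Eq\le n$ give the first bound below. Jensen's inequality and (9) give the second, under the conditions of (9):
$$1-\theta_i\ge\frac1{1+nm},\qquad\theta_i\ge\frac{nm}{nm+2\kappa}.\tag{11}$$

## C Proof of Theorem 5.2

Let $\kappa^\circ=1+\eta\max\{n,d\}$ and $R_0=4(1+\eta+\kappa^\circ/\sigma^2)$. Call $M$ *admissible* if $J(M)\le\inf J+1/n$ and $M$ minimizes $J$ over $\{0\preceq M\preceq RI\}$ for some $R\in[R_0,\infty]$.

It suffices to prove the conclusions for all admissible $M$. Global minimizers are admissible. Moreover, the constrained minimizers then stay bounded as $R\to\infty$, so a global minimizer exists. An admissible matrix satisfies
$$m_i>0\Rightarrow\partial_iJ\le0,\qquad m_i<R\Rightarrow\partial_iJ\ge0.\tag{12}$$

Take any sequence of instances satisfying the hypotheses with $c\to0$, with arbitrary values of $p$ and arbitrary admissible matrices. Then $n\to\infty$. We will show that eventually $M$ is positive definite and stationary, and that uniformly in $i$,
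$$m_i=(1+o(1))(\eta+\kappa^\circ s_i/\sigma^2).\tag{13}$$
With Lemma B.1, this rules out a sequence of counterexamples and proves the theorem. Passing to subsequences, we may assume $n/d\to0$ or $d/n\to0$.

Write $U=O_*(a)$ if $(\mathbb E\|U\|^t)^{1/t}=O(a)$ for every fixed $t\ge1$, and define $o_*$ likewise. These bounds multiply by Hölder's inequality, and they are uniform in $i$. If a vector $U=O_*(a)$ is independent of $x$, then $x^\top U=O_*(a)$, and likewise for $o_*$.

For an $a\times b$ standard Gaussian matrix $\Gamma$ with $a/b\to0$, we use
$$\Gamma\Gamma^\top/b-I=O_*(\sqrt{a/b}),\qquad(\Gamma\Gamma^\top/b)^{-1}=O_*(1).\tag{14}$$
The first bound holds because the singular values lie in $\sqrt b\pm(\sqrt a+t)$ except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). The second follows from $\Pr\big(\|\Gamma^\dagger\|\ge \frac{\mathrm e\sqrt b}{b-a+1}t\big)\le t^{-(b-a+1)}$ for $t\ge1$ (Halko et al., 2011, Proposition 10.4).

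### C.1 The case $n/d\to0$

**Lemma C.1.** *Suppose $h=o(n)$ and $\bar m:=\max_{j\in T}m_j=o(\kappa/n)$. Then $W/\kappa$ and its inverse are $I+o_*(1)$, and*
$$S^{-1}=O_*(1/\kappa),\quad K=O_*(n^{-1/2}),\quad\|K\|_F=o_*(1),\quad e=O_*(1),\quad r=O_*(\sqrt n/\kappa).$$
*The same bounds hold after deleting any one column. For every $i$, both $q\kappa/n$ and its reciprocal are $1+o_*(1)$.*

*Proof.* Let $L=\lfloor\min\{n^2,\kappa/\bar m\}\rfloor$, so that $L/n\to\infty$. The matrix $W/\kappa$ is the conditional mean of a sum $\sum_ja_jx_jx_j^\top$, taken over the tail columns with weights $m_j/\kappa$ and over $L$ fresh Gaussian columns with weights $1/(\kappa L)$.

These weights lie in $[0,1/L]$ and sum to one. So they are a convex combination of vectors having $L$ entries equal to $1/L$. For convex $\varphi$, Jensen's inequality gives $\mathbb E\varphi(W/\kappa)\le\mathbb E\varphi(\Gamma\Gamma^\top/L)$, where $\Gamma$ is $n\times L$. Taking $\varphi=\|\cdot-I\|^t$ and $\varphi=\lambda_{\min}^{-t}$ and using (14) proves the claim about $W$.

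The bound on $S^{-1}$ follows from $S\succeq W$. For the tail rows of $K$,
$$\|K_T\|\le(\bar m\|W\|)^{1/2}\|S^{-1}\|=o_*(n^{-1/2}).$$
For the head rows, $X_HK_H=I-WS^{-1}=O_*(1)$, so (14) gives $K_H=O_*(n^{-1/2})$. These blocks have rank at most $n$ and $h$ respectively, which gives the Frobenius bound. The bounds on $e$ and $r$ follow from $Y=O_*(\sqrt n)$ and $v=O_*(1)$.

Deleting a column changes $\kappa$ by a factor $1+o(1)$ and preserves the hypotheses. The claim about $q$ follows from (8). ∎

**Step 1: the loss is small.** Work in an eigenbasis of $\Sigma$ and let $H$ index its top $k$ eigenvalues. Give the tail coordinates weight $b=1+\eta$, and the head coordinates weight $\kappa=1+b(d-k)$. Lemma C.1 applies to this matrix, and $\rho=O_*(\sqrt n/\kappa)$.

By (10) and $\beta\le\min\{1,1/(mq)\}$, each head coordinate contributes $O(1/n)$ to $\mathbb E\|e\|^2$. Each tail coordinate contributes at most $s_j+O(n/d^2)$. Also $\eta\mathbb E\|r\|^2=O(n/d^2)$. So $\inf J\to0$, and our admissible matrix has $J=J(M)\to0$.

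**Step 2: small loss spreads the tail.** Return to the admissible $M$. Order its weights decreasingly and let $H$ consist of the first $h=\lceil n\sqrt J\rceil=o(n)$ coordinates. By (10) and (11),
$$\left(\frac{nm_h}{nm_h+2\kappa}\right)^2\le\frac{nJ}{\sigma^2h}\le\frac{\sqrt J}{\sigma^2}\to0.$$
Thus $m_h=o(\kappa/n)$, and Lemma C.1 applies to $M$.

**Step 3: the residual is essentially noise.** Since $\mathbb E\|e\|^2\to0$ and $e=O_*(1)$, interpolating between moments gives $e=o_*(1)$. On the tail, $\beta=1+o_*(1)$, so (10) gives $\sum_Ts_j\le2J\to0$. From $Sr=Y$,
$$Wr=\xi-X_He_H+X_Tv_T=\xi+o_*(\sqrt n).$$
Therefore $\kappa r=\xi+o_*(\sqrt n)$, and
$$\zeta:=\mathbb E\|r\|^2=(1+o(1))\,\sigma^2n/\kappa^2 .$$
As $\eta\zeta\le J$, we get $\eta n/\kappa^2\to0$.

By (5), we also have $e_0=o_*(1)$ and $\kappa r_0=\xi+o_*(\sqrt n)$. Substituting into the definitions, and using $\|K_0\|_F=o_*(1)$ for $\omega$, gives
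$$f,\,f_0,\,\psi=o_*(n^{-1/2}),\qquad N_0=O_*(1/n),\qquad\omega=1+o_*(1),\qquad\mathbb E\rho^2=(1+o(1))\zeta.$$

**Step 4: the coordinate equation.** Define $\hat\eta=\mathbb E[r^\top f]/\zeta$, which is $o(\kappa/n)$ by Step 3. Fix $i$ and put $u=nm/\kappa$ and $\bar\beta=1/(1+u)$. We claim that
$$\frac{\partial_iJ}{2\bar\beta^3\zeta}=m-\frac{\kappa s}{\sigma^2}-\hat\eta+o(m+\kappa s).\tag{15}$$

The ratio $\beta/\bar\beta$ lies between $1$ and $n/(\kappa q)$, so it is $1+o_*(1)$. The first expectation in (7) is therefore
$$\bar\beta^3\zeta\big(m-\kappa s/\sigma^2+o(m+\kappa s)\big).$$
It remains to show that
$$\mathbb E[\beta^2\rho\psi]=\bar\beta^3\zeta\big(\hat\eta+o(m+\kappa s)\big).\tag{16}$$
We will use $\rho\psi=o_*(1/\kappa)$, $\zeta m\asymp u/\kappa$ and $\zeta\kappa s\asymp ns/\kappa$.

If $u\ge1$, the left side of (16) is $\bar\beta^2o(1/\kappa)=\bar\beta^3o(u/\kappa)$. Also $\hat\eta=o(m)$. So (16) holds.

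If $u<1$, then $\bar\beta\ge\frac12$ and $\beta^2-\bar\beta^3=O_*(u)$. Hence
$$\mathbb E[\beta^2\rho\psi]=\bar\beta^3\,\mathbb E[r_0^\top f_0]+o(u/\kappa).$$
By (5) and (6),
$$\begin{aligned}r^\top f-r_0^\top f_0={}&-e_i\,x^\top(S_0^{-1}f_0+N_0r_0)+e_i^2\,x^\top S_0^{-1}N_0x\\&+m\beta(e_i\omega-\psi)\big(x^\top S_0^{-1}r_0-e_i\,x^\top S_0^{-2}x\big).\end{aligned}$$
We bound the three terms in turn.

- In the first, averaging over $v_i$ replaces $e_i$ by $\beta m\rho=O_*(u/\sqrt n)$. The other factor is $O_*(1/(\kappa\sqrt n))$.
- In the second, $e_i^2=O_*(u^2/n+s)$. The other factor is $O_*(1/\kappa)$.
- In the third, $m\beta\le u\kappa/n$. The two brackets are $O_*((1+\sqrt{ns})/\sqrt n)$ and $O_*((1+\sqrt{ns})\sqrt n/\kappa^2)$.

Each term thus has expectation $O\big((u+ns)/(n\kappa)\big)=o\big(\zeta(m+\kappa s)\big)$. This proves (16), and hence (15).

**Step 5: solving the equation.** By (12), the left side of (4) is nonpositive, so $\hat\eta\le\eta$. Then (12) and (15) give
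$$m_i\le(1+o(1))(\eta+\kappa s_i/\sigma^2)\quad\text{for all }i.$$
Summing over the tail and using $\sum_Ts_j\to0$ gives $\kappa\le(1+o(1))\kappa^\circ$. So all $m_i<R_0$, and the upper constraint is inactive.

By Theorem 5.1, $M\succ0$. Hence $M$ is stationary, and (4) gives $\hat\eta=\eta$. Now (15) reads $m_i=(1+o(1))(\eta+\kappa s_i/\sigma^2)$. Summing over the $d-h$ tail coordinates gives $\kappa=(1+o(1))\kappa^\circ$, which proves (13).

### C.2 The case $d/n\to0$

Here $\kappa^\circ=1+\eta n=1/(1-p)$. Put $\phi_i=1/(m_i+1/n)$ and $\Phi=\operatorname{diag}(\phi_i)$. Let $\tilde I$ denote a matrix of the form $I+o_*(1)$, possibly different at each occurrence.

By (14), $G^{-1}=(I+E)/n$ with $E=o_*(1)$, and $(I+\eta G)^{-1}=\tilde I/\kappa^\circ$. Since $Q=(G^{-1}+M)^{-1}\preceq G$, the resolvent identity gives $Q=(I-QE/n)\Phi=\tilde I\Phi$. By symmetry, also $Q=\Phi\tilde I$. Using $B=G^{-1}Q$,
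$$QB=\frac1n\Phi\tilde I\Phi,\qquad C=Q(G^{-2}+\eta G^{-1})Q=\frac{\kappa^\circ}{n^2}\Phi\tilde I\Phi .$$

Define $a_i=(m_i-\eta)\phi_i\le1$ and $b_i=\kappa^\circ s_i\phi_i/\sigma^2\ge0$, and let $\mu=\|a\|_\infty+\|b\|_\infty$. Substituting into (3), with $\Sigma$ replaced by its diagonal, gives
$$\frac{n^2\,\partial_iJ}{2\sigma^2\phi_i^2}=a_i-b_i+o(\mu).$$
If $m_i<R$, then (12) gives $0\le b_i\le a_i+o(\mu)$. If $m_i=R$, then $a_i\ge3/5$ and $b_i\le1/4$ by the choice of $R_0$. Together these imply $\mu\le2+o(\mu)$, so $\mu=O(1)$.

Now $m_i=R$ would force $\partial_iJ>0$, contradicting (12). So the upper constraint is inactive, and by Theorem 5.1, $M$ is positive definite and stationary. Consequently
$$m_i-\eta-\kappa^\circ s_i/\sigma^2=o(m_i+1/n).$$
If $p\ge\frac12$, then $\eta\ge1/n$, and this is (13).

If $p<\frac12$, use (2) instead. With $g_i=(m_i-s_i/\sigma^2)\phi_i$ and $\eta n/\kappa^\circ=p$, stationarity gives $g_i=p+o(p)+o(\|g\|_\infty)$. So $g_i=(1+o(1))p$, and
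$$m_i=\frac{g_i/n+s_i/\sigma^2}{1-g_i},$$
which again gives (13). ∎

## D More on Meta-Testing

**Proof of Theorem 5.3.** Let $\gamma=k/D\le\frac12$, and note that $1/\eta+\max\{n,d\}\asymp D$. By Theorem 5.2, the matrix $AA^\top/(\bar n\bar\lambda)$ shares an eigenbasis with $\Sigma$. Its weights are $\asymp b/\gamma$ on the $k$ signal coordinates and $\asymp b$ on the others. Here $b$ ranges over $(0,\infty)$ as $\bar\lambda$ varies. We apply Appendix B with $\bar n$ in place of $n$.

*Upper bound.* Let $H$ be the signal coordinates and take $b\le1/d$, so that $\kappa\lesssim1$. Since $S_0\succeq I$, we have $\mathbb E\rho^4\lesssim\bar n^2$. In (10), use $\beta\le1/(mq)$ and (9) on $H$, and $\beta\le1$ elsewhere. This gives
$$\mathbb E\|e\|^2\lesssim\frac k{\bar n}+\frac{\gamma^2}{b^2\bar n^2}+\bar n\,d\,b^2.$$
Choose $b=\min\{1/d,\ \gamma^{1/2}d^{-1/4}\bar n^{-3/4}\}$. As $\gamma d\le k\le\bar n$, the right side is $\lesssim k/\bar n+\gamma\sqrt{d/\bar n}$.

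If $d/\bar n\le\gamma\sqrt{d/\bar n}$, then $\bar n\ge4d$, and we instead let $\bar\lambda\to0$. The bias vanishes, since $\|B\|\le\|G^{-1}\|\|M^{-1}\|$. The variance is at most $\sigma^2\mathbb E\operatorname{tr}G^{-1}\lesssim d/\bar n$.

*Lower bound.* Minimizing the left side of (10) over $\theta_i$ shows that each signal coordinate contributes at least $1/(k+\bar n/\sigma^2)$. So the error is $\gtrsim k/\bar n$ for every $b$. This suffices when $\bar n\le4d+20$, because then $\gamma\sqrt{d/\bar n}\le k/\sqrt{d\bar n}\lesssim k/\bar n$.

For larger $\bar n$, let $H$ be all coordinates, so that $\kappa=1$, and put $u=\bar nb$. By (10), (11) and $d-k\ge d/2$,
$$\mathbb E\|e\|^2\gtrsim(1+u/\gamma)^{-2}+\frac d{\bar n}\min\{u,1\}^2.$$
If $u\le\gamma$ or $u\ge1$, this is $\gtrsim d/\bar n$. Otherwise it is $\gtrsim\gamma^2/u^2+du^2/\bar n\ge2\gamma\sqrt{d/\bar n}$. ∎

**Proof of Proposition 5.4.** Let $K_\eta$ and $S_\eta$ correspond to the matrix $\eta I$. Completing the square, the bracket in (1) equals its value at $K_\eta$ plus $\|(I+\eta G)^{1/2}(K-K_\eta)\|_F^2$. At $\eta I$ we have $C=(I+\eta G)^{-1}$, so the first term of (1) is at most one. Since $XK=I-S^{-1}$, the assumption $J(M)\le J(\eta I)$ implies
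$$\mathbb E\|S^{-1}-S_\eta^{-1}\|_F^2\le\frac1{\eta\sigma^2}.\tag{17}$$

With fixed positive probability, all singular values of $X$ lie in $[1,2]$. On that event, $\|S^{-1}\|\ge1/(1+4\lambda_{\min}(M))$ and $\|S_\eta^{-1}\|\le1/\eta$. As $\eta\to\infty$, (17) forces $\lambda_{\min}(M)\to\infty$.

Let $t/\sqrt\eta$ be the smallest singular value of $X$ and $u$ its right singular vector. This vector is uniform on the sphere and independent of the singular values. Condition on $t\in[1,2]$ and on all other singular values being at least one. This event has probability $\Omega(\eta^{-1/2})$, because the singular values $\varsigma_j$ have joint density proportional to $\exp(-\frac12\sum_j\varsigma_j^2)\prod_{i<j}|\varsigma_i^2-\varsigma_j^2|$.

Let $g(a)=a^2/(1+a^2)$, which is Lipschitz and strictly increasing on $[0,\infty)$. On the conditioning event,
$$\|S^{-1}\|=g\big(\|M^{-1/2}X^{-1}\|\big)=g\Big(\sqrt{\eta\,u^\top M^{-1}u}\,\big/\,t\Big)+o(1),\qquad\|S_\eta^{-1}\|=g(1/t).$$
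By (17), their difference has conditional mean square $O(\eta^{-1/2})$. Hence $u^\top(\eta M^{-1}-I)u\to0$ in probability. This implies $\eta M^{-1}\to I$. Otherwise a normalized subsequence would converge to a nonzero quadratic form that vanishes almost everywhere.

At test time, $\hat v$ lies in the range of $MX^\top$ for every penalty. This range converges to the row space of $X$, whose expected squared distance from $v$ is $1-\bar n/d$. Dominated convergence finishes the proof. ∎

## E Proof of Theorem 5.5

Consider any sequence with $k/n\to0$, and write $\mathcal R(A)=\mathbb E\|\hat v-v\|^2$. Split $X=(X_*,Z)$ into signal and irrelevant columns, and put $G_*=X_*^\top X_*$. The posterior mean $\bar v$ lies in the task subspace, and
$$\mathcal R(A)=\mathcal R_B+\mathbb E\|\hat v-\bar v\|^2,\qquad\mathcal R_B=\sigma^2\,\mathbb E\operatorname{tr}(G_*+k\sigma^2I)^{-1}.$$

**Rank $\ell<n$.** The base-learner is least squares on the column space $U$ of $A$. Its risk is infinite for $\ell=n-1$. Otherwise the inverse Wishart mean gives the low-rank formula of SGH:
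$$\mathcal R(A)=(1+\alpha_\ell)\operatorname{tr}(P_U^\perp\Sigma)+\sigma^2\alpha_\ell,\qquad\alpha_\ell=\frac\ell{n-\ell-1}.$$
For $\ell<k$, the trace is at least $(k-\ell)/k$, while $\alpha_k-\alpha_\ell=O((k-\ell)/n)$. So the minimum over these ranks is $\mathcal R_k=\sigma^2\alpha_k=\sigma^2\mathbb E\operatorname{tr}G_*^{-1}$, attained exactly when $U$ is the task subspace. By (14),
$$\mathcal R_k-\mathcal R_B=k\sigma^4\,\mathbb E\operatorname{tr}\big[G_*^{-1}(G_*+k\sigma^2I)^{-1}\big]=(1+o(1))\frac{\sigma^2n}{d_*}.\tag{18}$$

**Rank $\ell\ge n$.** Now $X\hat v=Y$ almost surely. The component $\hat v_\perp$ orthogonal to the tasks lies in a fixed subspace, of dimension $\ell'\in[n-k,\ell]$. Projecting the equation orthogonally to the columns of $X_*$ gives $\tilde Z\hat v_\perp=\tilde\xi$. In orthonormal coordinates, $\tilde Z$ is an $(n-k)\times\ell'$ standard Gaussian matrix, independent of $\tilde\xi\sim\mathcal N(0,\sigma^2I)$. By Jensen's inequality,
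$$\mathcal R(A)-\mathcal R_B\ge\mathbb E\|\hat v_\perp\|^2\ge\sigma^2\,\mathbb E\operatorname{tr}(\tilde Z\tilde Z^\top)^{-1}\ge\frac{\sigma^2(n-k)}\ell.\tag{19}$$
Comparing (18) and (19) proves part 1.

**A matching representation.** Suppose $d\ge d_*$, so that $n/d\to0$. Choose
$$AA^\top=\Sigma+\frac{\sigma^2}{d-k}(I-P_*).$$
Put $E=ZZ^\top/(d-k)-I=O_*(\sqrt{n/d})$, and define
$$S_B=X_*X_*^\top/k+\sigma^2I,\qquad r_B=S_B^{-1}Y,\qquad r=(S_B+\sigma^2E)^{-1}Y.$$
Then $\hat v=AA^\top X^\top r$. We have $r_B=O_*(\sqrt n)$ and $\mathbb E\|r_B\|^2=\mathbb E\operatorname{tr}S_B^{-1}=(1+o(1))n/\sigma^2$. The resolvent identity and (14) give $r-r_B=o_*(\sqrt n)$. Hence
$$\mathbb E\|\hat v_\perp\|^2=\frac{\sigma^4}{d-k}\,\mathbb E\,r^\top(I+E)r=(1+o(1))\frac{\sigma^2n}d.$$

Let $K_B=(G_*+k\sigma^2I)^{-1}X_*^\top=O_*(n^{-1/2})$. The signal component of $\hat v-\bar v$ is
$$-\sigma^2K_BEr=-\sigma^2K_BEr_B+o_*(\sqrt{n/d}).$$
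The matrix $E$ is independent of $(K_B,r_B)$. For fixed vectors $a,b$, we have $\mathbb E(a^\top Eb)^2\le2\|a\|^2\|b\|^2/(d-k)$. Summing over the $k$ rows of $K_B$ gives $\mathbb E\|K_BEr_B\|^2=O(k/d)=o(n/d)$. Thus
$$\inf_A\mathcal R(A)\le\mathcal R_B+(1+o(1))\,\sigma^2n/d.$$

Finally, let $d\ge(1+\epsilon)d_*$ and let $A$ be as in part 2. Then
$$\mathcal R(A)-\mathcal R_B\le(1+\epsilon/2+o(1))\,\sigma^2n/d.$$
By (18), this excludes ranks below $n$. By (19), the rank is at least $(1-o(1))\,d/(1+\epsilon/2)$, which eventually exceeds $(1-\epsilon)d$. ∎
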